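# The Exact Privacy of the Dirichlet Mechanism on the Unit Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet mechanism privatizes a probability vector by releasing a Dirichlet sample centered on it. Its known $(\epsilon,\delta)$ guarantees are sufficient conditions, obtained by excluding outputs near the boundary of the simplex or by bounding Rényi divergences. We determine the smallest valid $\delta$ for every $\epsilon$ and every value of the mechanism parameter. It is a difference of two incomplete beta functions and does not depend on the dimension. If the protected Dirichlet parameters are at least $1/2$, the same formula remains exact when the change in the input is spread over any number of entries, and the threshold $1/2$ is sharp. For probabilistic differential privacy, in which the mechanism was first analyzed, we determine the optimal $\delta$ up to an absolute constant factor, and up to a factor $1+o(1)$ as $\epsilon\to\infty$. We extend the exact formula to average queries and find the most accurate Dirichlet mechanism for each attainable privacy level.

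## I. Introduction

Randomized policies, transition probabilities and forecasts are vectors in the unit simplex, and they are often computed from personal data. A privatized version of such a vector is most useful if it is again a probability vector. Gohari, Wu, Hale and Topcu [1] introduced the Dirichlet mechanism for this purpose. On input $p$, it returns a Dirichlet sample with parameter $kp$. The variance of the output decreases with $k$, so any slack in the privacy analysis costs accuracy.

The main theorem of [1] concerns inputs whose protected entries, indexed by a set $W$, are at least $\eta$ and have sum at most $1-\bar\eta$. Adjacent inputs differ in two protected entries, by at most $b$ in the 1-norm. The theorem gives probabilistic $(\epsilon,\delta)$-differential privacy with

$$
\epsilon=\log\frac{\operatorname{beta}(k\eta,\,k(1-\bar\eta-\eta))}{\operatorname{beta}\big(k(\eta+\frac b2),\,k(1-\bar\eta-\eta-\frac b2)\big)}+\frac{kb}{2}\log\frac{1-(|W|-1)\gamma}{\gamma},\tag{1}
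$$

where $\delta$ is the largest probability that a protected entry of the output falls below $\gamma$. The journal version [2] and the extensions to stochastic matrices [3] and counting queries [4] give guarantees of the same form. Ponnoprat [5] instead bounded the Rényi divergence between Dirichlet distributions. Rényi divergences of posterior samples, including beta posteriors, are studied in [6], [7]. To our knowledge, the optimal $(\epsilon,\delta)$ guarantee has not been determined.

Our first contribution is this optimal guarantee (Theorem 1). We show that one pair of beta distributions is the worst case for every $\epsilon$ at once. If $k\eta\ge1/2$, it remains the worst case when any number of protected entries may change within the same 1-norm budget. The two-entry restriction of [1] can therefore be removed at no cost. This fails in general when $k\eta<1/2$.

Our second contribution concerns probabilistic differential privacy as defined in [1], where one exceptional set must serve all neighbors of an input. We express the optimal $\delta$ through one-dimensional integrals, up to a factor below $45$ for all parameters, and we prove that the expression is asymptotically exact (Theorem 2). In particular, (1) can exceed the optimal $\epsilon$ by an unbounded factor. We do not obtain an exact formula at finite $\epsilon$ for this second notion.

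We then treat average queries and accuracy. For the example of [1], which was certified there at $(1.18,0.05)$, we obtain $(0.51,0.05)$ in the probabilistic sense and $(0.076,0.05)$ in the conventional sense.

The main step is to write the worst-case privacy loss as any other privacy loss plus an independent random variable. We do so by comparing Lévy measures. Describing a mechanism by a worst-case pair follows [8], [9], and infinitely divisible privacy losses are studied in [10]. The kernels that we compare are those used by Karp and Prilepkina [11] for completely monotonic ratios of gamma functions. The condition $1/2$ also occurs in that literature, in a lemma of Leblanc and Johnson discussed in [12]. Theorem 2 uses a standard decoupling argument and a tail comparison that goes back to Kemperman (see [13]).

## II. Preliminaries

### A. Notation

Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Let $\Delta_n^\circ$ be the set of vectors in $\mathbb R^n$ with positive entries summing to one. Fix $W\subseteq[n-1]$ with $m:=|W|\ge2$, and fix $\eta,\bar\eta\in(0,1)$. As in [1], the input domain is

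$$
\Delta_n^{(\eta,\bar\eta)}:=\Big\{p\in\Delta_n^\circ \;\Big|\; \sum_{i\in W}p_i\le1-\bar\eta,\ \ p_i\ge\eta\text{ for all }i\in W\Big\}.
$$

We assume $\zeta:=1-\bar\eta-m\eta>0$, since otherwise the protected entries cannot vary.

We write $\psi=\Gamma'/\Gamma$ and $\operatorname{beta}(u,v)=\Gamma(u)\Gamma(v)/\Gamma(u+v)$. The distribution function of $\mathrm{Beta}(u,v)$ at $z$ is $I_z(u,v)$. The gamma distribution with shape $u$ and scale one is $\mathrm{Gamma}(u)$, and its distribution function is $F_u$.

### B. Differential Privacy

**Definition 1.** Two vectors $p,q\in\Delta_n^{(\eta,\bar\eta)}$ are *$b$-close* if they agree outside $W$ and $\|p-q\|_1\le b$. They are *$b$-adjacent* if, in addition, they differ in at most two entries.

Adjacency is the relation used in [1]. Vectors in the domain that agree outside $W$ satisfy $\|p-q\|_1\le2\sum_{i\in W}(p_i-\eta)\le2\zeta$. We therefore assume $0<b\le2\zeta$ without loss of generality.

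Suppose that a mechanism $\mathcal M$ has a positive output density $f_p$ on input $p$. Its *privacy loss* is $L_{p,q}:=\log(f_p(X)/f_q(X))$, where $X=\mathcal M(p)$.

**Definition 2.** For $\epsilon\ge0$, the mechanism is *$(\epsilon,\delta)$-differentially private* if $\mathbb P[\mathcal M(p)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(q)\in S]+\delta$ for all neighbors $p,q$ and all measurable $S$. The smallest such $\delta$, as a function of $\epsilon$, is its *privacy profile*.

For a given pair, the worst set is $S=\{f_p>e^\epsilon f_q\}$. Hence the privacy profile is the supremum over neighbors of the familiar expression

$$
\delta_{p,q}(\epsilon):=\mathbb E\big[(1-e^{\epsilon-L_{p,q}})_+\big]=\int_\epsilon^\infty e^{\epsilon-v}\,\mathbb P[L_{p,q}>v]\,dv.\tag{2}
$$

**Definition 3** ([1, Definition 2]). The mechanism is *probabilistically $(\epsilon,\delta)$-differentially private* if every input $p$ has a set $\Omega_2$ of outputs such that $\mathbb P[\mathcal M(p)\in\Omega_2]\le\delta$ and $\log(f_p/f_q)\le\epsilon$ outside $\Omega_2$ for all $q$ that are $b$-adjacent to $p$.

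The set $\Omega_2$ may depend on $p$, and we use this freedom. The smallest valid $\delta$ is

$$
\delta_{\rm prob}(\epsilon):=\sup_p\,\mathbb P\Big[\sup_qL_{p,q}>\epsilon\Big],
$$

where $q$ ranges over the vectors $b$-adjacent to $p$ and all losses are evaluated at the same output.

### C. Dirichlet Mechanism

For $k>0$, the Dirichlet mechanism $\mathcal M_D^{(k)}$ has density $f_p(x)=\Gamma(k)\prod_{i}x_i^{kp_i-1}/\Gamma(kp_i)$ on $\Delta_n^\circ$. Put $\alpha=kp$ and $\beta=kq$. The output can be generated as $X_i=G_i/\sum_jG_j$ with independent $G_i\sim\mathrm{Gamma}(\alpha_i)$. Since $\alpha$ and $\beta$ have the same sum, the normalization cancels, and $L_{p,q}$ equals

$$
L(\alpha,\beta):=\sum_i(\alpha_i-\beta_i)\log G_i+\sum_i\log\frac{\Gamma(\beta_i)}{\Gamma(\alpha_i)}.\tag{3}
$$

We use (3) as a definition for arbitrary positive vectors $\alpha,\beta$. The moment formula $\mathbb E[G_i^z]=\Gamma(\alpha_i+z)/\Gamma(\alpha_i)$ gives $\mathbb E[e^{-L(\alpha,\beta)}]=1$.

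Our results are stated in terms of

$$
a:=k\eta,\qquad t:=\frac{kb}2,\qquad\theta:=\frac at=\frac{2\eta}b.
$$

Throughout, $U,U_1,U_2,\ldots\sim\mathrm{Gamma}(a+t)$ and $V,V_1,V_2,\ldots\sim\mathrm{Gamma}(a)$ are independent.

## III. Exact Privacy of the Dirichlet Mechanism for Identity Queries

We first compute the privacy profile and then turn to $\delta_{\rm prob}$.

### A. Computing $\delta$

Let $p^*$ have one entry in $W$ equal to $\eta+b/2$ and the other entries in $W$ equal to $\eta$, with the remaining mass spread evenly outside $W$. Obtain $q^*$ by exchanging the larger entry with another entry in $W$. These vectors are $b$-adjacent, and by (3) their privacy loss is distributed as

$$
\Lambda_{a,t}:=t\log(U/V).
$$

The ratio $V/(U+V)$ has distribution $\mathrm{Beta}(a,a+t)$. Under input $q^*$, the corresponding ratio has distribution $\mathrm{Beta}(a+t,a)$. The loss exceeds $\epsilon$ exactly when this ratio is below $z:=1/(1+e^{\epsilon/t})$. Thus $\delta_{p^*,q^*}(\epsilon)$ equals

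$$
\delta^*_{a,t}(\epsilon):=I_z(a,a+t)-e^\epsilon I_z(a+t,a).\tag{4}
$$

To show that no other pair is worse, we use the Lévy–Khintchine theorem [14, Theorem 8.1]. It states that infinitely divisible distributions correspond one-to-one to triples consisting of a drift, a Gaussian variance and a Lévy measure. The triples add under convolution. For $x,\mu,s>0$, define

$$
h(x;\mu,s):=\frac{e^{-\mu x/s}}{1-e^{-x/s}}.
$$

**Lemma 1.** *Let $\mu_i=\min\{\alpha_i,\beta_i\}$ and $s_i=|\alpha_i-\beta_i|$. Then $L(\alpha,\beta)$ is infinitely divisible with no Gaussian part. Its Lévy density is given, for $x>0$, by*

$$
\nu(x)=\frac1x\sum_{i:\,\alpha_i<\beta_i}h(x;\mu_i,s_i),\qquad \nu(-x)=\frac{e^{-x}}x\sum_{i:\,\alpha_i>\beta_i}h(x;\mu_i,s_i).
$$

*Proof.* Integrating the classical formula $\psi'(w)=\int_0^\infty ye^{-wy}(1-e^{-y})^{-1}dy$ twice gives, for $\operatorname{Re}w>-\alpha_i$,

$$
\log\mathbb E[G_i^w]=w\psi(\alpha_i)+\int_0^\infty(e^{-wy}-1+wy)\frac{e^{-\alpha_iy}}{1-e^{-y}}\frac{dy}y.
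$$

For imaginary $w$, this is the Lévy–Khintchine representation of $\log G_i$, with jumps $-y$. Substituting $x=s_iy$ shows that $(\alpha_i-\beta_i)\log G_i$ has jumps of magnitude $x$ with density $h(x;\alpha_i,s_i)/x$.

If $\alpha_i<\beta_i$, the jumps are positive and $\alpha_i=\mu_i$. If $\alpha_i>\beta_i$, they are negative and $\alpha_i=\mu_i+s_i$, so $h(x;\alpha_i,s_i)=e^{-x}h(x;\mu_i,s_i)$. Summing over the independent terms of (3) proves the lemma. ∎

In particular, for $\Lambda_{a,t}$ both sums in Lemma 1 equal $h(x;a,t)$. The next lemma holds for arbitrary $a,t>0$.

**Lemma 2.** *Suppose that $\min\{\alpha_i,\beta_i\}\ge a$ whenever $\alpha_i\ne\beta_i$, and that*

$$
\sum_i(\alpha_i-\beta_i)_+\le t,\qquad\sum_i(\beta_i-\alpha_i)_+\le t.
$$

*Let $c\ge1$. Assume either that each of these two sums has at most one nonzero term, or that $ca\ge1/2$. Then there is a random variable $Z$, independent of $L(\alpha,\beta)$, such that*

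$$
L(\alpha,\beta)+Z\overset{d}{=}\Lambda_{ca,ct},\qquad\mathbb E[e^{-Z}]=1.
$$

*If $c>1$, then $Z$ is not constant. Moreover, for every convex $\Phi:(0,\infty)\to[0,\infty)$,*

$$
\mathbb E\big[\Phi(e^{-L(\alpha,\beta)})\big]\le\mathbb E\big[\Phi(e^{-\Lambda_{ca,ct}})\big].\tag{5}
$$

*Proof.* We claim that each sum in Lemma 1 is at most $h(x;ca,ct)$. The function $h$ decreases in $\mu$. Multiplying $\mu$ and $s$ by $c$ preserves its numerator and does not increase its denominator. Hence

$$
h(x;\mu_i,s_i)\le h(x;a,s_i)\le h(x;ca,cs_i),
$$

and the last inequality is strict if $c>1$. If a sum has one term, the claim follows because $h$ increases in $s$ and $s_i\le t$.

Now suppose that $ca\ge1/2$. Then

$$
y\longmapsto\frac{ye^{-cay}}{1-e^{-y}}=e^{-(ca-1/2)y}\,\frac{y}{2\sinh(y/2)}
$$

is decreasing on $(0,\infty)$. Comparing its values at $x/(cs_i)$ and $x/(ct)$ gives

$$
h(x;ca,cs_i)\le\frac{s_i}t\,h(x;ca,ct).
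$$

The $s_i$ in either sum add up to at most $t$, so the claim holds in this case too.

The Lévy density of $\Lambda_{ca,ct}$ minus that of $L(\alpha,\beta)$ is therefore nonnegative, and it is positive if $c>1$. It is bounded by a Lévy density, so it is itself one. Let $Z$ be an independent infinitely divisible variable whose triple is the difference of the two triples. This gives the identity in distribution. Since $e^{-L(\alpha,\beta)}$ and $e^{-\Lambda_{ca,ct}}$ both have mean one, so does $e^{-Z}$. Jensen's inequality, applied conditionally on $L(\alpha,\beta)$, gives (5). ∎

We can now prove our main theorem.

**Theorem 1.** *Let $k>0$, $a=k\eta$ and $t=kb/2$.*

1. *Under $b$-adjacency, for every $\epsilon\ge0$, the mechanism $\mathcal M_D^{(k)}$ is $(\epsilon,\delta)$-differentially private if and only if*
$$
\delta\ge\delta^*_{a,t}(\epsilon)=I_z(a,a+t)-e^\epsilon I_z(a+t,a),\qquad z=\frac1{1+e^{\epsilon/t}}.
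$$
2. *If $a\ge1/2$, the same equivalence holds under $b$-closeness. If $a<1/2$, the privacy profile under $b$-closeness lies between $\delta^*_{a,t}$ and $\delta^*_{1/2,\,t/(2a)}$.*
3. *The threshold is sharp. For every $a<1/2$ there is a $t_0$ such that, whenever $t\ge t_0$ and $m\ge3$, the privacy profile under $b$-closeness exceeds $\delta^*_{a,t}(\epsilon)$ for some $\epsilon\ge0$.*

*Proof.* If $p$ and $q$ are $b$-close, both sums in Lemma 2 equal $k\|p-q\|_1/2\le t$. If they are $b$-adjacent, each sum has at most one nonzero term. Apply (5) with $\Phi(y)=(1-e^\epsilon y)_+$, taking $c=1$ for part 1 and $c=\max\{1,1/(2a)\}$ for part 2. By (2) and (4), this gives the upper bounds on the profile. The pair $p^*,q^*$ gives the lower bounds.

For part 3, note that for $f\ge g>0$,

$$
\frac14\int_0^\infty e^{-\epsilon/2}(f-e^\epsilon g)_+\,d\epsilon=\frac12(\sqrt f-\sqrt g)^2.
$$

Integrating over the output space gives

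$$
1-\int\sqrt{f_pf_q}=\frac14\int_0^\infty e^{-\epsilon/2}\big(\delta_{p,q}(\epsilon)+\delta_{q,p}(\epsilon)\big)\,d\epsilon.
$$

By symmetry, $\delta_{q^*,p^*}=\delta_{p^*,q^*}=\delta^*_{a,t}$. It therefore suffices to find a $q$ that is $b$-close to $p^*$ and satisfies $\int\sqrt{f_{p^*}f_q}<\int\sqrt{f_{p^*}f_{q^*}}$.

Obtain $q$ from $p^*$ by lowering the entry $\eta+b/2$ to $\eta$ and raising two other entries in $W$ to $\eta+b/4$. Put

$$
g(s):=\frac{\Gamma(a+s/2)}{\sqrt{\Gamma(a)\Gamma(a+s)}}.
$$

The Dirichlet integral gives $\int\sqrt{f_{p^*}f_q}=g(t)g(t/2)^2$ and $\int\sqrt{f_{p^*}f_{q^*}}=g(t)^2$. By Stirling's formula, $g(s)$ is asymptotic to a positive constant times $2^{-s/2}s^{(2a-1)/4}$. Hence $g(t/2)^2/g(t)\to0$ as $t\to\infty$ when $a<1/2$. ∎

*Remark (closed forms).* At $a=1$, formula (4) is elementary. Lemma 2, applied with lower bound $1$, therefore gives

$$
\delta^*_{a,t}(\epsilon)\le\delta^*_{1,t}(\epsilon)=1-(1+e^{-\epsilon/t})^{-t}\qquad(a\ge1).\tag{6}
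$$

For every $a$, the density of $V/U$ at $y$ is at most $y^{a-1}/\operatorname{beta}(a,a+t)$. With $K:=1/(a\operatorname{beta}(a,a+t))$, it follows from this and (2) that

$$
\mathbb P[\Lambda_{a,t}>\epsilon]\le Ke^{-\theta\epsilon},\qquad\delta^*_{a,t}(\epsilon)\le\frac{K}{1+\theta}e^{-\theta\epsilon}.\tag{7}
$$

*Remark (Rényi privacy).* Let $1<\lambda<1+\theta$ and take $\Phi(y)=y^{1-\lambda}$ in (5). Under adjacency, and under closeness if $a\ge1/2$, the largest Rényi divergence of order $\lambda$ is

$$
\frac1{\lambda-1}\log\frac{\Gamma(a+\lambda t)\Gamma(a-(\lambda-1)t)}{\Gamma(a+t)\Gamma(a)}=\frac1{\lambda-1}\int_0^{(\lambda-1)t}\!\!\int_0^{\lambda t}\psi'\big(a-(\lambda-1)t+u+v\big)\,dv\,du.
$$

Since $\psi'$ is strictly decreasing, this is smaller than $\lambda t^2\psi'(a-(\lambda-1)t)$, which is what the trigamma estimate of [5] gives here. Expressions of this kind for beta posteriors appear in [6], [7]. The additional point here is that the value is extremal among all changes of the same 1-norm.

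*Remark (stochastic matrices).* Suppose the rows of a matrix lie in $\Delta_n^{(\eta,\bar\eta)}$ and are privatized independently with the same $k\ge1/(2\eta)$. The total privacy loss again has the form (3). By Lemma 2, the privacy profile is still $\delta^*_{a,t}$ when protected entries may change in any number of rows, provided that the absolute changes sum to at most $b$.

### B. Computing $\delta_{\rm prob}$

Definition 3 requires control of all neighbors of an input at once, so the answer depends on $m$. For positive integers $r$ and $l$, let

$$
T_{r,l}(\epsilon):=\mathbb P\left[t\log\frac{\max_{i\le r}U_i}{\min_{j\le l}V_j}>\epsilon\right]=\int_0^\infty\big(1-F_{a+t}(e^{\epsilon/t}v)^r\big)\,l\,(1-F_a(v))^{l-1}\,dF_a(v).
$$

Also define

$$
r_0:=\min\{m-1,\lfloor2\zeta/b\rfloor\}\ge1,\qquad c_m:=\frac{m(m-1)}{\lfloor m/2\rfloor\lceil m/2\rceil}\in[2,4),
$$

$$
T(\epsilon):=\max_{1\le r\le r_0}T_{r,m-r}(\epsilon),\qquad C:=\max_{1\le r\le r_0}\frac{(m-r)\,\mathbb E[\max_{i\le r}U_i^a]}{\Gamma(a+1)}.
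$$

The next three lemmas are proved in the appendix. The first separates the entries that lose mass from those that gain it.

**Lemma 3.** *Fix an input $p$ and $\epsilon\ge0$. Let $\sigma_i=\min\{t,kp_i-a\}$ for $i\in W$, and let $l=\lceil m/2\rceil$. There is a set $D\subset W$ of size $\lfloor m/2\rfloor$ such that, for all $u<\epsilon$,*

$$
\mathbb P\Big[\sup_qL_{p,q}>\epsilon\Big]\le c_m\frac{\mathbb E[(M-u)_+]}{\epsilon-u},\qquad M:=\max_{i\in D}\,\sigma_i\log\frac{U_i}{\min_{j\le l}V_j}.
$$

The second lemma handles domains in which only a few of the $\sigma_i$ can be large.

**Lemma 4.** *Let $M$ be as in Lemma 3. If $l\ge2$ and $\sum_{i\in D}\sigma_i\le2rt$ for a positive integer $r$, then $\mathbb P[M>u]\le\frac{3e}2T_{r,l}(u)$ for all $u\ge0$.*

The third bounds the leading constant for large $\epsilon$.

**Lemma 5.** *With all other parameters fixed, $\limsup_{\epsilon\to\infty}e^{\theta\epsilon}\delta_{\rm prob}(\epsilon)\le C$.*

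**Theorem 2.** *For all $k>0$ and $\epsilon\ge0$, the Dirichlet mechanism satisfies*

$$
T(\epsilon)\le\delta_{\rm prob}(\epsilon)\le6e^2\,T(\epsilon)\tag{8}
$$

*and*

$$
\delta_{\rm prob}(\epsilon)\le e\,c_m\,T_{\lfloor m/2\rfloor,\lceil m/2\rceil}(\epsilon).\tag{9}
$$

*Moreover, $\delta_{\rm prob}(\epsilon)\sim T(\epsilon)\sim Ce^{-2\eta\epsilon/b}$ as $\epsilon\to\infty$.*

*Proof.* For $r\le r_0$, the domain contains an input with $r$ entries in $W$ equal to $\eta+b/2$ and the other $m-r$ equal to $\eta$. Exchanging an entry $i$ of the first kind with an entry $j$ of the second gives an adjacent vector with loss $t\log(G_i/G_j)$. This proves the lower bound in (8).

For the upper bounds, fix $p$ and take $M$ and $l$ from Lemma 3. Suppose that, for some $r$ and some $\kappa\ge1$,

$$
\mathbb P[M>v]\le\kappa\,T_{r,l}(v)\quad\text{for all }v\ge0.\tag{10}
$$

We claim that

$$
\mathbb P\Big[\sup_qL_{p,q}>\epsilon\Big]\le e\,c_m\kappa\,T_{r,l}(\epsilon).\tag{11}
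$$

Marginals of log-concave functions are log-concave [15]. Hence convolutions, distribution functions and tail functions of log-concave densities are log-concave. The variables $\log U$ and $-\log V$ have log-concave densities. So do maxima of their independent copies, whose densities have the form $rfF^{r-1}$. It follows that $T_{r,l}$ is log-concave. With $\rho:=-(\log T_{r,l})'(\epsilon)>0$, we get

$$
T_{r,l}(v)\le T_{r,l}(\epsilon)e^{-\rho(v-\epsilon)}\quad\text{for all }v.\tag{12}
$$

If $\rho\epsilon\ge1$, put $u=\epsilon-1/\rho\ge0$. Integrating (10) and (12) over $v\ge u$ gives $\mathbb E[(M-u)_+]\le e\kappa T_{r,l}(\epsilon)/\rho$, and Lemma 3 gives (11). If $\rho\epsilon<1$, then (12) at $v=0$ gives $eT_{r,l}(\epsilon)\ge T_{r,l}(0)\ge\mathbb P[U>V]\ge1/2$. The right side of (11) is then at least one. This proves the claim.

Since $0\le\sigma_i\le t$, condition (10) always holds with $r=\lfloor m/2\rfloor$ and $\kappa=1$. This proves (9), and it proves (8) when $r_0\ge\lfloor m/2\rfloor$.

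Otherwise $m\ge4$ and $r_0=\lfloor2\zeta/b\rfloor$, so $\sum_i\sigma_i\le k\zeta\le2r_0t$. Lemma 4 gives (10) with $r=r_0$ and $\kappa=3e/2$. Since $l\le m-r_0$, we have $T_{r_0,l}\le T_{r_0,m-r_0}\le T$, and (8) follows from (11).

Finally, $\mathbb P[\min_{j\le m-r}V_j<y]$ is at most $(m-r)y^a/\Gamma(a+1)$, and it is asymptotic to this bound as $y\to0$. Substitute $y=e^{-\epsilon/t}\max_{i\le r}U_i$ and apply dominated convergence for each $r$. This gives $e^{\theta\epsilon}T(\epsilon)\to C$. Lemma 5 and the lower bound in (8) complete the proof. ∎

*Remark.* Fix $a,t,m,\bar\eta$ and a target $\delta\in(0,1)$, and let $k\to\infty$ with $\eta=a/k$ and $b=2t/k$. The first term of (1) is $t\log k+O(1)$. The second is nonnegative, because $\delta<1$ forces $\gamma\le1/m$. In contrast, (9) certifies a finite $\epsilon$ that does not depend on $k$. Thus (1) can be loose by an unbounded factor under its own definition of privacy. We do not claim that the explicit upper bounds of Theorem 2 are below those of [1] at every parameter value. By (8), however, no analysis can lower our $\delta$ by more than the factor $6e^2<45$.

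## IV. Exact Privacy of the Dirichlet Mechanism for Average Queries

Let $\mathcal P=(p^1,\dots,p^N)$ be a collection of vectors in $\Delta_n^{(\eta,\bar\eta)}$, and let $\mathcal A(\mathcal P)=\frac1N\sum_ip^i$.

**Definition 4.** Two collections are *$b$-adjacent* (respectively, *$b$-close*) if they differ in at most one position and the vectors in that position are $b$-adjacent (respectively, $b$-close).

**Theorem 3.** *Under $b$-adjacency, the privacy profile of $\mathcal P\mapsto\mathcal M_D^{(k)}(\mathcal A(\mathcal P))$ is $\delta^*_{a,t/N}$. The same holds under $b$-closeness if $k\eta\ge1/2$. Under $b$-adjacency, the bound (9) holds with $t$ replaced by $t/N$ throughout.*

*Proof.* The domain is convex, so it contains the averages. Averages of $b$-adjacent collections are $(b/N)$-adjacent, and likewise for closeness. Theorems 1 and 2 give the upper bounds.

For the lower bound, take $p^1=p^*$ and $q^1=q^*$. Let the other vectors be common to both collections, with all their entries in $W$ equal to $\eta$. By (3), the privacy loss is distributed as $\Lambda_{a,t/N}$. ∎

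*Remark.* Taking $b=2\zeta$ under closeness protects an arbitrary redistribution of one participant's mass within $W$, subject only to the constraints of the domain.

## V. Accuracy Analysis

The output satisfies $\mathbb E[X_i]=p_i$ and $\operatorname{Var}[X_i]=p_i(1-p_i)/(k+1)$ [1, Proposition 1]. The most accurate Dirichlet mechanism for a privacy target is therefore the one with the largest admissible $k$.

**Proposition 1.** *Fix $\eta$, $b$, $\epsilon\ge0$ and $\delta<1$, and consider identity queries under $b$-adjacency. Some Dirichlet mechanism is $(\epsilon,\delta)$-differentially private if and only if*

$$
\delta>\frac{b}{4\eta+b}\,e^{-2\eta\epsilon/b}.
$$

*In that case, the admissible values of $k$ form the interval $(0,k^*]$, where $k^*$ is the unique solution of $\delta^*_{k\eta,\,kb/2}(\epsilon)=\delta$.*

*Proof.* By (4), the function $k\mapsto\delta^*_{k\eta,kb/2}(\epsilon)$ is continuous. We show that it is strictly increasing and compute its limits.

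For $c>1$, Lemma 2 gives $\Lambda_{ca,ct}\overset d=\Lambda_{a,t}+Z$, where $e^{-Z}$ is nonconstant with mean one. For all $v$ near $\epsilon$, the variable $e^{\epsilon-v-Z}$ falls on each side of $1$ with positive probability. Jensen's inequality for $y\mapsto(1-y)_+$ is strict for these $v$. Since $\Lambda_{a,t}$ has a positive density, $\delta^*_{a,t}(\epsilon)<\delta^*_{ca,ct}(\epsilon)$.

As $k\to\infty$, we have $U/V\to1+1/\theta$ in probability. Hence $\Lambda_{a,t}\to\infty$ in probability, and the profile tends to one.

As $k\to0$, for imaginary $w$,

$$
\mathbb E[e^{w\Lambda_{a,t}}]=\frac{\Gamma(a+t+wt)\Gamma(a-wt)}{\Gamma(a+t)\Gamma(a)}\longrightarrow\frac{\theta+1}{\theta+1+w}\cdot\frac\theta{\theta-w}.
$$

Thus $\Lambda_{a,t}$ converges in distribution to $E_1/\theta-E_2/(\theta+1)$, where $E_1,E_2$ are independent standard exponential variables. For $v\ge0$, this limit exceeds $v$ with probability $\frac{\theta+1}{2\theta+1}e^{-\theta v}$. By (2), the profile tends to $e^{-\theta\epsilon}/(2\theta+1)$, which is the stated threshold. ∎

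## VI. Numerical Results

We apply our bounds to two published examples. Table I lists the resulting guarantees.

The example of [1] averages $N=100$ vectors with $k=24$, $\eta=\bar\eta=0.05$, $b=1$ and $m=2$. We apply (6) and (7) with $a=1.2$ and with $t$ replaced by $t/N=0.12$, so that $\theta=10$ and $K<1.37$. The bound (6) is below $0.05$ at $\epsilon=0.076$. By (7) and (9), $\delta_{\rm prob}(\epsilon)\le2eKe^{-10\epsilon}$, which is below $0.05$ at $\epsilon=0.51$.

The grade distribution example of [4] has $98$ records, $\eta=0.073$ and $k=20.6$. All entries are at least $\eta$, and neighbors differ by $1/98$ in two entries. Lemma 2 therefore applies with $a=1.5038$ and $t=20.6/98$. In (7), this gives $\theta=7.154$ and $K<2.04$.

| Example | Notion certified here | $\delta$ | Published $\epsilon$ | New $\epsilon$ |
|---|---|---|---|---|
| Averaged forecasts [1] | probabilistic | $0.05$ | $1.18$ | $0.51$ |
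| Averaged forecasts [1] | conventional | $0.05$ | $1.18$ | $0.076$ |
| Grade distribution [4] | conventional | $0.0026$ | $2.255$ | $0.64$ |

*Table I. Guarantees for unchanged mechanisms. The published conventional guarantees are deduced from probabilistic ones.*

The gain can also be spent on accuracy. In the first example, take $k=400$, so that the worst-case loss is $\Lambda_{20,2}$. Since $(1-y)_+\le\frac{27}{256}y^{-3}$ for $y>0$,

$$
\delta^*_{20,2}(1.18)\le\frac{27}{256}\,e^{-3.54}\,\frac{\Gamma(28)\Gamma(14)}{\Gamma(22)\Gamma(20)}<0.034.
$$

Conventional $(1.18,0.05)$-differential privacy thus holds with less than one sixteenth of the variance used in [1].

## VII. Conclusion

We determined the privacy profile of the Dirichlet mechanism for identity and average queries, and used it to find the most accurate choice of $k$. When $k\eta\ge1/2$, the same profile covers every change of the protected entries within a given 1-norm. For probabilistic differential privacy, we determined the optimal $\delta$ within an absolute constant factor and found its exact asymptotics. Two quantities remain open: the exact value of $\delta_{\rm prob}(\epsilon)$ at finite $\epsilon$, and the exact profile under $b$-closeness when $k\eta<1/2$.

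## References

[1] P. Gohari, B. Wu, M. Hale and U. Topcu, "The Dirichlet mechanism for differential privacy on the unit simplex," arXiv:1910.00043, 2019.

[2] P. Gohari, B. Wu, C. Hawkins, M. Hale and U. Topcu, "Differential privacy on the unit simplex via the Dirichlet mechanism," *IEEE Trans. Inf. Forensics Security*, vol. 16, 2021.

[3] B. Fallin, C. Hawkins, B. Chen, P. Gohari, A. Benvenuti, U. Topcu and M. Hale, "Differential privacy for stochastic matrices using the matrix Dirichlet mechanism," *IEEE CDC*, 2023.

[4] A. Benvenuti, B. Fallin, C. Hawkins, B. Bialy, M. Dennis, W. Dixon and M. Hale, "Differentially private data-driven Markov chain modeling," arXiv:2602.22443, 2026.

[5] D. Ponnoprat, "Dirichlet mechanism for differentially private KL divergence minimization," *Trans. Mach. Learn. Res.*, 2023.

[6] J. Geumlek, S. Song and K. Chaudhuri, "Rényi differential privacy mechanisms for posterior sampling," *NeurIPS*, 2017.

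[7] R. Zhou and F. Liu, "On inherent privacy of posterior sampling: A unified Rényi-divergence framework," arXiv:2610.19573, 2026.

[8] J. Dong, A. Roth and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, vol. 84, 2022.

[9] Y. Zhu, J. Dong and Y.-X. Wang, "Optimal accounting of differential privacy via characteristic function," *AISTATS*, 2022.

[10] A. Pandey, A. Maleki and S. Kulkarni, "Infinitely divisible privacy and beyond I: resolution of the $s^2=2k$ conjecture," arXiv:2512.00734, 2025.

[11] D. Karp and E. Prilepkina, "Completely monotonic gamma ratio and infinitely divisible H-function of Fox," arXiv:1501.05388, 2015.

[12] C. Berg, A. Çetinkaya and D. Karp, "Completely monotonic ratios of basic and ordinary gamma functions," arXiv:2004.14075, 2020.

[13] G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics*. Wiley, 1986.

[14] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

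[15] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

## Appendix

We use the classical beta–gamma identity. Let $0<u'\le u$, and let $G\sim\mathrm{Gamma}(u)$ and $B\sim\mathrm{Beta}(u',u-u')$ be independent, with $B=1$ if $u'=u$. Then

$$
GB\sim\mathrm{Gamma}(u'),\qquad\mathbb E[B^s]=\frac{\Gamma(u'+s)\Gamma(u)}{\Gamma(u')\Gamma(u+s)}\quad(s>-u').\tag{13}
$$

### A. Proof of Lemma 3

The vectors adjacent to $p$ are obtained by moving mass $s/k$ from an entry $i\in W$ to another entry $j\in W$, where $0\le s\le\sigma_i$. By (3) and the convexity of $\log\Gamma$, the loss is convex in $s$, and it vanishes at $s=0$. Hence $\sup_qL_{p,q}>\epsilon$ if and only if $L_{ij}>\epsilon$ for some distinct $i,j\in W$, where

$$
L_{ij}:=\sigma_i\log\frac{G_i}{G_j}+d_{ij},\qquad d_{ij}:=\log\frac{\Gamma(\alpha_i-\sigma_i)\Gamma(\alpha_j+\sigma_i)}{\Gamma(\alpha_i)\Gamma(\alpha_j)}.\tag{14}
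$$

Choose $D$ uniformly among the subsets of $W$ of size $\lfloor m/2\rfloor$, independently of $G$. Any given ordered pair $(i,j)$ satisfies $i\in D$ and $j\notin D$ with probability $1/c_m$. By averaging, some fixed $D$ satisfies

$$
\mathbb P\Big[\sup_qL_{p,q}>\epsilon\Big]\le c_m\mathbb P[M_D>\epsilon]\le c_m\frac{\mathbb E[(M_D-u)_+]}{\epsilon-u},\qquad M_D:=\max_{i\in D,\,j\in W\setminus D}L_{ij}.
$$

It remains to compare $M_D$ with $M$. Using (13), choose independent multipliers such that $G_iB_i\sim\mathrm{Gamma}(a+\sigma_i)$ for $i\in D$ and $G_jB_j\sim\mathrm{Gamma}(a)$ for $j\in W\setminus D$. Then

$$
\mathbb E\big[(B_j/B_i)^{\sigma_i}\big]=\frac{\Gamma(a+\sigma_i)\Gamma(\alpha_j)}{\Gamma(a)\Gamma(\alpha_j+\sigma_i)}\cdot\frac{\Gamma(a)\Gamma(\alpha_i)}{\Gamma(a+\sigma_i)\Gamma(\alpha_i-\sigma_i)}=e^{-d_{ij}}.
$$

Jensen's inequality gives $\mathbb E[\sigma_i\log(B_i/B_j)]\ge d_{ij}$. Thus

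$$
L'_{ij}:=\sigma_i\log\frac{G_iB_i}{G_jB_j}\quad\text{satisfies}\quad\mathbb E[L'_{ij}\mid G]\ge L_{ij}.
$$

The map $(y_{ij})\mapsto(\max y_{ij}-u)_+$ is convex and nondecreasing in each argument. A second application of Jensen's inequality gives $\mathbb E[(M_D-u)_+]\le\mathbb E[(\max L'_{ij}-u)_+]$.

Finally, $\mathrm{Gamma}(a+t)$ stochastically dominates $\mathrm{Gamma}(a+\sigma_i)$. Replacing the independent variables $G_iB_i$, $i\in D$, by $U_i$ cannot decrease the last expectation, and it yields $\mathbb E[(M-u)_+]$. ∎

### B. Proof of Lemma 4

Indices with $\sigma_i=0$ do not contribute to the event $\{M>u\}$, so we omit them. Let $S(x):=\mathbb P[\log U>x]$. This function is log-concave, so $\rho(x):=-(\log S)'(x)$ is nondecreasing. Put $Y:=\log\min_{j\le l}V_j$ and $Y':=Y+u/t$. Then $T_{r,l}(u)=\mathbb E[\pi]$, where

$$
\pi:=1-(1-S(Y'))^r\ge\max\big\{S(Y'),\ (1-e^{-1})\min\{1,rS(Y')\}\big\}.
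$$

Let $A$ be the event $\{u\rho(Y')<t\}$. Outside $A$,

$$
S(Y+u/\sigma_i)\le S(Y')e^{-\rho(Y')(u/\sigma_i-u/t)}\le S(Y')e^{1-t/\sigma_i}\le S(Y')\frac{\sigma_i}t.
$$

A union bound therefore gives, outside $A$,

$$
\mathbb P[M>u\mid Y]\le\min\{1,2rS(Y')\}\le\frac{2\pi}{1-e^{-1}}\le\frac{3e}2\pi.\tag{15}
$$

On $A$, we have $\pi\ge S(Y')\ge S(Y)e^{-\rho(Y')u/t}\ge S(Y)/e$. Both $\mathbf 1_A$ and $S(Y)$ are nonincreasing functions of $Y$, so their covariance is nonnegative. Since $U$ stochastically dominates $V$, we also have $\mathbb E[S(Y)]\ge l/(l+1)\ge2/3$. Hence

$$
\mathbb E[\pi\mathbf 1_A]\ge\frac1e\,\mathbb E[S(Y)]\,\mathbb P[A]\ge\frac2{3e}\mathbb P[A].
$$

Combining this with (15) gives $\mathbb P[M>u]\le\mathbb P[A]+\frac{3e}2\mathbb E[\pi\mathbf 1_{A^c}]\le\frac{3e}2\mathbb E[\pi]$. ∎

### C. Proof of Lemma 5

Take any sequence of values $\epsilon\to\infty$ and any accompanying sequence of inputs. We suppress the sequence index. It suffices to show that $\limsup e^{\theta\epsilon}\,\mathbb P[\max_{i\ne j}L_{ij}>\epsilon]\le C$ along some subsequence, with $L_{ij}$ as in (14).

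Pass to a subsequence along which $\alpha_i\to\hat\alpha_i\in[a,k]$ for all $i\in W$. Then $\sigma_i\to\hat\sigma_i:=\min\{t,\hat\alpha_i-a\}$. Define the disjoint sets

$$
D:=\{i\in W:\hat\alpha_i\ge a+t\},\qquad J:=\{j\in W:\hat\alpha_j=a\}.
$$

If $(i,j)\notin D\times J$, then $\theta\hat\sigma_i<\hat\alpha_j$. Choose $\theta'>\theta$ with $\theta'\hat\sigma_i<\hat\alpha_j$. The moment

$$
\mathbb E[e^{\theta'L_{ij}}]=e^{\theta'd_{ij}}\frac{\Gamma(\alpha_i+\theta'\sigma_i)\Gamma(\alpha_j-\theta'\sigma_i)}{\Gamma(\alpha_i)\Gamma(\alpha_j)}
$$

converges to a finite limit. By Markov's inequality, $\mathbb P[L_{ij}>\epsilon]=o(e^{-\theta\epsilon})$. We are done if $D$ or $J$ is empty, so assume that neither is. Since $|D|t\le k\zeta$, we then have $1\le|D|\le r_0$ and $|J|\le m-|D|$.

Fix $j\in J$ and put $H_j:=\max_{i\in D}G_ie^{d_{ij}/\sigma_i}$, which is independent of $G_j$. Since $\sigma_i\le t$, the event $\max_{i\in D}L_{ij}>\epsilon$ implies $G_j<e^{-\epsilon/t}H_j$. Using $F_u(y)\le y^u/\Gamma(u+1)$ and $\alpha_j\ge a$, we obtain

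$$
e^{\theta\epsilon}\,\mathbb P\Big[\max_{i\in D}L_{ij}>\epsilon\Big]\le\frac{\mathbb E[H_j^{\alpha_j}]}{\Gamma(\alpha_j+1)}\longrightarrow\frac{\mathbb E[\max_{i\in D}(w_i\hat G_i)^a]}{\Gamma(a+1)}.
$$

Here the $\hat G_i\sim\mathrm{Gamma}(\hat\alpha_i)$ are independent, and

$$
w_i^t=\frac{\Gamma(\hat\alpha_i-t)\Gamma(a+t)}{\Gamma(\hat\alpha_i)\Gamma(a)}.
$$

The expectations converge because $H_j^{\alpha_j}$ converges in distribution and has bounded second moments.

Use (13) to choose independent $B_i$ with $\hat G_iB_i\sim\mathrm{Gamma}(a+t)$. Then $\mathbb E[B_i^{-t}]=w_i^{-t}$, so $\mathbb E[\log B_i]\ge\log w_i$. The map $y\mapsto\max_{i\in D}(e^{y_i}\hat G_i)^a$ is convex and nondecreasing in each argument. Jensen's inequality gives

$$
\mathbb E\Big[\max_{i\in D}(w_i\hat G_i)^a\Big]\le\mathbb E\Big[\max_{i\in D}(\hat G_iB_i)^a\Big]=\mathbb E\Big[\max_{i\le|D|}U_i^a\Big].
$$

Summing over the at most $m-|D|$ elements of $J$ bounds the upper limit by $C$. ∎
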